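\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\ii}{\mathrm i}

\title{The Curse of Dimensionality for Neural Solvers of the Incompressible
Navier-Stokes Equations with Weight-Bounded Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight-bounded depth-2 networks have a Rademacher complexity that is independent of their width and polynomial in the dimension. We prove that the unforced Navier-Stokes flow on $\R^d$, at any fixed viscosity, turns this small class into a universal one. Every Lipschitz function of time and of $d^c$ space variables that vanishes at time zero is, up to a scale factor and a small uniform error on the unit cube, the velocity of a globally smooth solution whose initial datum is a depth-2 net of weight norm at most $d$. Hence approximating such solutions to relative error $1/2$ requires networks of size $\exp(d^{\Omega(1)})$, at any depth and with arbitrary real weights. It also requires that many measurements of the initial datum, and it cannot be done within any hypothesis class of polynomial Rademacher sample complexity. These bounds use no complexity-theoretic assumption, and they remain superpolynomial when the weight norm is polylogarithmic in $d$. In particular, polynomial generalization bounds for the risk of Physics-Informed Neural Networks (PINNs) have no counterpart for the distance to the Navier-Stokes solution.
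\end{abstract}

\section{Introduction}

A principal argument for solving Partial Differential Equations (PDEs) with neural networks is that their cost may grow only polynomially with the dimension. The theorems supporting this argument share a common form: if the data of a PDE can be approximated to accuracy $\epsilon$ by networks of size $\mathrm{poly}(d,1/\epsilon)$, then so can its solution. This was proved for Black-Scholes equations in \cite{GHJW} and for semilinear heat equations in \cite{HJKN}. Related results cover elliptic equations \cite{MLR} and physics-informed losses \cite{DM}. The survey \cite{BHJK} suggests that such theorems may extend to further classes of PDEs.

For the Navier-Stokes equations, De Ryck, Jagtap and Mishra \cite{DJM} bounded the error of a PINN in terms of its residuals. Their network sizes and quadrature costs are exponential in $d$.

Andre-Sloan, Kumar, Frangi and Mukherjee \cite{AKFM} removed the exponential dependence from the statistical part of this problem. They consider depth-2 nets of arbitrary width and bounded weights, and give a Rademacher bound on the generalization gap of the $(d+1)$-dimensional Navier-Stokes PINN risk. Its constants are polynomial in the weight bounds and in the moments of the collocation points. They leave open whether a similar finite-sample guarantee holds for approximating the solution itself.

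We show that it does not, for any loss function or training method. It fails even in the seemingly favourable case in which the initial datum is itself a weight-bounded depth-2 net and the solution is smooth for all time.

\subsection{Summary of Results}

\begin{theorem*}[{\bf Informal Statement of Theorems \ref{thm:univ} and \ref{thm:curse}}]
Fix the viscosity, and let $B\le d$ be large. The smooth Navier-Stokes solutions that start from depth-2 nets of norm at most $B$ approximate, after rescaling, every Lipschitz function of time and $B^{\Omega(1)}$ space variables that vanishes initially. Approximating these solutions to relative $L^2$ error $1/2$ on $[0,1]^{d+1}$ requires
\begin{enumerate}
\item[(a)] a hypothesis class whose Rademacher complexity stays above $1/3$ up to $\exp(B^c)$ samples,
\item[(b)] networks of size $\exp(B^c)$, whatever their depth, and
\item[(c)] $\exp(B^c)$ measurements of the initial datum.
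\end{enumerate}
Here $c>0$ is an absolute constant.
\end{theorem*}

These data can be approximated by networks of size $\mathrm{poly}(d,1/\epsilon)$. Hence the analogue for Navier-Stokes of the main theorem of \cite{HJKN} is false (Remark \ref{rem:hjkn}). To our knowledge, this is the first superpolynomial lower bound for approximating Navier-Stokes solutions by networks of unrestricted depth.

\subsubsection{Organization}

Section \ref{sec:related} reviews related lower bounds and the origins of our tools. Section \ref{sec:setup} gives the definitions and Section \ref{sec:main} states the results. Section \ref{sec:proof} derives them from five lemmas, which are proved in Section \ref{sec:lemmas}. Section \ref{sec:conclusion} discusses the scope of the results.

\subsection{Earlier Lower Bounds and Universality Results}\label{sec:related}

\subsubsection{Lower Bounds for Neural Approximation}

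Depth separation theorems \cite{ES,GIJK,Safran} exhibit functions that are hard for shallow networks and easy for deeper ones. The lower bounds of \cite{LS} concern operators on infinite-dimensional spaces. Those of \cite{FGZ} concern the running time of algorithms whose input is a network. They assume the Strong Exponential Time Hypothesis and do not exclude that each solution has a small network. Our size bound holds for a single solution, at every depth, unconditionally.

\subsubsection{Universality of Fluid Equations}

Tao \cite{Tao} embedded quadratic ODEs into the Euler equations on high-dimensional manifolds, and \cite{CMPP} constructed Turing complete Euler flows. Both choose the Riemannian metric to suit the construction. The preprint \cite{OAI} performs computation in flat viscous flow by choosing an external force. Here the space is Euclidean, there is no force, and only the initial datum is chosen.

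We use several known ideas. Our flows have a triangular structure that extends the shear flows of DiPerna and Majda \cite{DiPM}. We represent them by stochastic characteristics, as in \cite{MPY,CI}. The amplifier at the centre of the proof follows the principle of lock-in detection \cite{Dicke}: a weak signal is separated from a large offset by modulating it with a carrier. Our contribution is to build such a device inside an unforced viscous flow.

\section{Mathematical Setup}\label{sec:setup}

Fix a viscosity $\nu>0$. We consider the Cauchy problem on $\R^d\times[0,\infty)$,
\begin{equation}\label{eq:NS}
\partial_tu+(u\cdot\nabla)u+\nabla p=\nu\Delta u,\qquad \nabla\cdot u=0,\qquad u(\cdot,0)=f .
\end{equation}
We write $|\cdot|$ for the Euclidean norm. The threshold implicit in the word ``large'' may depend on $\nu$. All exponents are absolute constants.

\begin{definition}[{\bf Weight-Bounded Depth-2 Nets}]
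The net $f(x)=\sum_r a_r\tanh(w_r\cdot x+b_r)$, with $a_r,w_r\in\R^d$, has \emph{norm at most $B$} if $\sum_r|a_r|\le B$ and $|w_r|,|b_r|\le B$ for all $r$. As in \cite{AKFM}, the width is finite but unrestricted. Unlike there, we allow biases.
\end{definition}

\begin{definition}[{\bf Regular Flow}]
A \emph{regular flow} is a smooth bounded solution of \eqref{eq:NS} on $\R^d\times[0,\infty)$ with $p=0$.
\end{definition}

A regular flow is the only bounded solution with bounded pressure for its datum \cite{Kato}. So there is no ambiguity about which solution is to be approximated.

\begin{definition}[{\bf Target Class for $(d+1)$-Navier-Stokes}]\label{def:target}
Let $\mu$ be the uniform measure either on $[0,1]^{d+1}$ or on $[0,1]^d\times\{1\}$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $\U(d,B)$ be the set of regular flows with $\|u\|\ge1$ whose datum is a depth-2 net of norm at most $B$. A function $v$ \emph{approximates} $u$ if $\|v-u\|\le\frac12\|u\|$.
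\end{definition}

Since $\|u\|\ge1$, lower bounds for this notion also hold for absolute error $1/2$.

\begin{definition}[{\bf Networks of Arbitrary Depth}]
A \emph{network of size $L$} is a straight-line program, defined $\mu$-almost everywhere, with $L$ operations from $\{+,-,\times,\div,\max,\exp\}$. Each operand is an input, an earlier result or an arbitrary real constant.
\end{definition}

This covers feed-forward and residual nets with activations $\tanh^k$, $\mathrm{sigmoid}^k$, $\mathrm{ReLU}^k$ or $e^{-x}\mathrm{ReLU}^k(x)$, as well as softmax attention.

\begin{definition}[{\bf Rademacher Complexity}]
For a class $\mathcal H$ of $\R^d$-valued functions, independent points $z_i\sim\mu$ and independent uniform signs $\epsilon_i$, let
\[
\mathcal R_N(\mathcal H)=\max_{k\le d}\ \E\sup_{v\in\mathcal H}\frac1N\sum_{i=1}^N\epsilon_iv_k(z_i).
\]
\end{definition}

For depth-2 nets of norm at most $B$, the usual contraction argument gives $\mathcal R_N=O(B^2\sqrt{d/N})$.

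\section{Main Results for $(d+1)$-Navier-Stokes}\label{sec:main}

Call $h:[0,1]^q\times[0,1]\to[-1,1]$ \emph{admissible} if $h(\cdot,0)=0$ and $|h(z)-h(z')|\le q\sum_i|z_i-z_i'|$.

\begin{theorem}[{\bf Universality of the Flow of Weight-Bounded Nets}]\label{thm:univ}
There is an absolute constant $C$ such that for every large integer $q$ there are a dimension $D\le q^C$, a number $\Theta\in[2,q^C]$ and an affine map $h\mapsto f_h$ with the following properties for every admissible $h$.
\begin{enumerate}
\item[(i)] $f_h:\R^D\to\R^D$ is a divergence-free depth-2 net of norm at most $q^C$, and $\sup_{\R^D}|f_h-f_0|\le e^{-q}$.
\item[(ii)] $f_h$ is the datum of a regular flow $u_h$, with $|u_h|\le q^C$.
\item[(iii)] With $e_D$ the last coordinate vector, for all $(x,t)\in[0,1]^{D+1}$,
\[
\big|\Theta^{-1}u_h(x,t)-h(x_1,\dots,x_q,t)\,e_D\big|\le\frac1q .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[{\bf Curse of Dimensionality}]\label{thm:curse}
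There is an absolute constant $c>0$ such that the following hold for all large $B$, all $d\ge B$ and both choices of $\mu$.
\begin{enumerate}
\item[(a)] If every $u\in\U(d,B)$ is approximated by a member of $\mathcal H$, then $\mathcal R_N(\mathcal H)\ge1/3$ for all $N\le\exp(B^c)$.
\item[(b)] Some $u\in\U(d,B)$ is not approximated by any network of size at most $\exp(B^c)$.
\item[(c)] No deterministic procedure that sees the datum only through at most $\exp(B^c)$ adaptively chosen real linear measurements approximates every $u\in\U(d,B)$. The measurements may include exact values and derivatives at any points of $\R^d$.
\end{enumerate}
\end{theorem}

For $B=d$ the bounds are $\exp(d^c)$. For $B=(\log d)^{2/c}$ they are already $d^{\log d}$.

\begin{remark}\label{rem:hjkn}
Sampling neurons shows that a net of norm at most $d$ is approximated to accuracy $\epsilon$, uniformly on $\R^d$, by $\mathrm{poly}(d,1/\epsilon)$ neurons (the VC argument of \cite{Barron}). Each $\tanh$ can in turn be replaced by polynomially many ReLUs. So our data satisfy the hypothesis of \cite[Theorem 1.1]{HJKN}, and our solutions satisfy its growth condition. The conclusion of that theorem, approximation in $L^2([0,1]^d)$ at the final time by ReLU nets of polynomial size, fails by part (b). Since $p=0$, it also fails for the viscous Burgers system.
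\end{remark}

\begin{remark}
Let $\mathcal H$ be the depth-2 nets of norm at most $B'$, with any fixed Lipschitz activation. For $B=d$, part (a) forces $B'\ge\exp(d^{\Omega(1)})$. Thus a generalization bound that is polynomial in the weights becomes exponential once the class is large enough to approximate the solutions. Part (c) applies to every realization of a random training set, so it bounds from below the number of initial-condition points in any guarantee that is uniform over $\U(d,B)$.
\end{remark}

\section{Universality and Lower Bounds for the Navier-Stokes PDE (Theorems \ref{thm:univ} and \ref{thm:curse})}\label{sec:proof}

\subsection{An Outline of the Proof Technique}

A general Lipschitz function of $q$ variables needs exponentially large outer weights. After multiplication by an exponentially small factor it therefore fits into a weight-bounded net. We store it in the datum at that scale and let the flow amplify it.

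The difficulty is that any coordinate used to carry the signal also carries its own starting position and its own viscous noise, and these are far larger than the signal. A chain of gains would amplify them too. We therefore multiply the signal by a fresh random phase before each stage and remove that phase afterwards. The signal is restored, while the noise acquires the phase and is then averaged out by viscosity.

\paragraph{Notation.}
A field $f:\R^D\to\R^D$ is \emph{triangular} if each $f_k$ depends only on $x_1,\dots,x_{k-1}$. We call $f_k$ the velocity of coordinate $k$. A triangular field is divergence-free.

Fix $(x,t)\in[0,1]^{D+1}$, and let $W$ be a standard Brownian motion in $\R^D$ with its filtration $(\mathcal F_s)$. For $\tau\in[0,t]$ set
\[
\E^\tau=\E[\,\cdot\mid\mathcal F_{t-\tau}],\qquad \T G=\int_0^t\E^\tau G\,d\tau .
\]
Thus $\E^t=\E$ and $\E^\tau\E^\rho=\E^{\max(\tau,\rho)}$. The \emph{characteristic} of a triangular field $f$ is the random vector $X$ defined, one coordinate after another, by
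\begin{equation}\label{eq:char}
X_k=x_k+\sqrt{2\nu}\,W^k_t-\T f_k(X).
\end{equation}
We measure random variables in the sub-Gaussian norm $\|G\|_*=\sup_{r\ge1}r^{-1/2}(\E|G|^r)^{1/r}$. Conditional expectation does not increase this norm, and neither does multiplication by a variable of modulus at most one.

The first lemma reduces the PDE to the recursion \eqref{eq:char}.

\begin{lemma}\label{lem:flow}
A triangular depth-2 net $f$ is the datum of a regular flow $u$. It satisfies $|u_k|\le\sup|f_k|$ and $u(x,t)=\E f(X)$.
\end{lemma}

Polynomials in $\T$ allow us to select the time at which a conditional expectation is taken.

\begin{lemma}\label{lem:calc}
For every polynomial $P$,
\begin{align}
P(\T)G&=P(0)G+\int_0^tP'(\tau)\,\E^\tau G\,d\tau,\label{eq:calc}\\
P(\T)\big(x_k+\sqrt{2\nu}W^k_t\big)&=P(t)x_k+\sqrt{2\nu}\int_0^tP(t-s)\,dW^k_s.\label{eq:gauss}
\end{align}
\end{lemma}

A chain of linear shears applies such a polynomial with coefficients of polynomial size.

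\begin{lemma}[{\bf Filter}]\label{lem:filter}
Let $M$ be large and let $P$ be a real polynomial of degree at most $M$, with $P(0)=0$ and $|P|\le1$ on $[0,1]$. Let $g$ be a real function of the coordinates of a triangular field, with $\|g(X)\|_*<\infty$. One can append $M$ coordinates, keeping the field triangular, and choose a linear form $y$ in them such that
\[
y(X)=P(\T)g(X)+\xi,\qquad \xi=\sum_{k\ \mathrm{new}}p_k(\T)\big(x_k+\sqrt{2\nu}W_t^k\big).
\]
The $p_k$ are polynomials with $|p_k|\le M^{-2}$ on $[0,1]$. In particular $\xi$ is Gaussian, with mean and standard deviation at most $1/M$ in absolute value.

The first new velocity is $M^6g$. The others are linear forms in the new coordinates, whose values at $X$ have $\|\cdot\|_*$ norm at most $M^7(\|g(X)\|_*+1)$. These forms and $y$ have coefficients bounded by $4M^2$. They and the $p_k$ depend only on $P$ and $M$.
\end{lemma}

We first build the flow from explicit unbounded functions, and then replace these by nets.

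\begin{definition}[{\bf Model Field}]\label{def:model}
A \emph{model field} $f^*$ on $\R^D$ has each component $f_k^*$ written as a finite sum of \emph{terms} $\alpha\,\ell(x)\cos\ell'(x)$, where $\alpha\in\R$ and $\ell,\ell'$ are affine forms in $x_1,\dots,x_{k-1}$. Let $X^*$ be its characteristic. A collection of terms is \emph{$A$-tame} if $\sum|\alpha|\le A$ and each of its forms $\ell''\in\{\ell,\ell'\}$ has a coefficient vector (constant included) of length at most $A$ and satisfies $\|\ell''(X^*)\|_*\le A$ for all $(x,t)\in[0,1]^{D+1}$.
\end{definition}

\begin{lemma}[{\bf Replacement by Nets}]\label{lem:replace}
For every large integer $A$ there is a depth-2 net $\mathcal N:\R^2\to\R$ with $|\mathcal N|\le64A^6$ and the following property. Let $f^*$ be an $A$-tame model field with $D\le A$. Let $f$ be obtained by replacing each term $\alpha\ell\cos\ell'$ by $\alpha\mathcal N(\ell,\ell')$. Then $f$ is a triangular net of norm at most $A^8$, we have $\sum_k\sup|f_k|\le A^8$, and its flow satisfies
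\[
|u_D(x,t)-\E f_D^*(X^*)|\le e^{-A}\qquad\text{on }[0,1]^{D+1}.
\]
\end{lemma}

For the last lemma, fix a large $q$ and set
\begin{equation}\label{eq:params}
J=q^{13},\qquad Q=q^{15},\qquad\gamma=\frac1{3JQ},\qquad M=2\gamma^{-5}+1 .
\end{equation}
Write $x'=(x_1,\dots,x_q)$. Let $\mathcal P$ be the space of real trigonometric polynomials in $x'$ with frequencies $\pi k$, where $k\in\mathbb Z^q$ and $\max_i|k_i|\le q^5$. By Bernstein's inequality, $\nu\Delta$ has norm at most $\nu\pi^2q^{11}\le q^{12}$ on $(\mathcal P,\|\cdot\|_\infty)$. Hence, for real $s$ of either sign,
\begin{equation}\label{eq:bern}
\|e^{\nu s\Delta}\psi-\psi\|_\infty\le\big(e^{q^{12}|s|}-1\big)\|\psi\|_\infty\qquad(\psi\in\mathcal P).
\end{equation}

\begin{lemma}[{\bf Amplifier}]\label{lem:amp}
Let $t_*\in[1/Q,1]$, and let $\psi\in\mathcal P$ with $|\psi|\le2$. To a model field in which $x'$ has velocity zero one can append $J(3M+1)$ coordinates, and define a sum $g_{\rm out}$ of two terms in them, such that for all $(x,t)$ in the unit cube
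\[
\Big|\E g_{\rm out}(X^*)-\chi(t)\big(e^{\nu(t-t_*)\Delta}\psi\big)(x')\Big|\le\frac9M .
\]
Here $0\le\chi\le1$, with $\chi=0$ on $[0,t_*-1/Q]$ and $\chi=1$ on $[t_*,1]$.

The terms of the new velocities and of $g_{\rm out}$ are $q^{O(1)}$-tame, and their forms do not depend on $\psi$. Neither do their coefficients $\alpha$, except for some in the new velocities. These are linear in $\psi$ and have absolute sum at most $4M^62^{-J/2}$.
\end{lemma}

So an exponentially small seed in the datum releases an arbitrary pattern $\psi$ at the prescribed time $t_*$.

\subsection{Proof of Theorem \ref{thm:univ}}

\begin{proof}
\textbf{Decomposing the target.}
Let $t_i=i/Q$ for $0\le i\le Q$. Extend $h(\cdot,t_i)$ evenly and $2$-periodically in each variable. Let $\phi_i\in\mathcal P$ be its convolution with the product Fej\'er kernel of degree $q^5$. The one-dimensional kernel is a probability density with first absolute moment $O(q^{-5}\log q)$. Therefore
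\[
\phi_0=0,\qquad|\phi_i|\le1,\qquad|\phi_i-h(\cdot,t_i)|\le q^{-2}\ \text{ on }[0,1]^q .
\]
For $1\le i\le Q$ let $\psi_i=\phi_i-e^{\nu\Delta/Q}\phi_{i-1}$. Then $|\psi_i|\le2$, and $\psi_i$ is linear in $h$.

\medskip\noindent\textbf{Assembling the model field.}
Start with the coordinates $x'$, at velocity zero. For each $i$ append the amplifier of Lemma \ref{lem:amp} for $(t_i,\psi_i)$. Finally append one coordinate whose velocity $f_D^*$ is the sum of the $Q$ outputs. The dimension is $D=q+QJ(3M+1)+1$. There is an integer $A=q^{O(1)}$, independent of $h$, such that $A\ge\max(D,2q)$ and the field is $A$-tame.

Let $t\in[t_{i-1},t_i]$. The cutoffs satisfy $\chi_l(t)=1$ for $l<i$ and $\chi_l(t)=0$ for $l>i$. Hence the sum of the outputs telescopes:
\[
\sum_l\chi_l(t)e^{\nu(t-t_l)\Delta}\psi_l=(1-\chi_i(t))\,e^{\nu(t-t_{i-1})\Delta}\phi_{i-1}+\chi_i(t)\,e^{\nu(t-t_i)\Delta}\phi_i .
\]
By \eqref{eq:bern}, both functions in this convex combination are within $2q^{-3}+q^{-2}+q/Q$ of $h(\cdot,t)$. Since $9Q/M\le q^{-3}$, we get
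\begin{equation}\label{eq:model}
|\E f_D^*(X^*)-h(x',t)|\le2q^{-2}\qquad\text{on }[0,1]^{D+1}.
\end{equation}

\noindent\textbf{Passing to a net.}
Apply Lemma \ref{lem:replace}, and multiply the last component of the resulting net by $\Theta=A^9$. Call the result $f_h$. It is triangular, has norm at most $A^{17}$ and is affine in $h$. The coefficients that depend on $h$ do not occur in the last component, so
\[
|f_h-f_0|\le64A^6\cdot4QM^62^{-J/2}\le e^{-q}.
\]
This proves (i), and Lemma \ref{lem:flow} gives (ii).

No velocity depends on $x_D$. So by Lemma \ref{lem:flow} the rescaling multiplies the last component of the flow by $\Theta$ and leaves the others unchanged. The others have total length at most $A^8$. By \eqref{eq:model}, the error in (iii) is at most $2q^{-2}+e^{-A}+1/A\le1/q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curse}}

\begin{proof}
Take $q=\lfloor B^{1/C}\rfloor$, $n=\lfloor\sqrt q\rfloor$ and $c=1/(3C)$. Then $\exp(B^c)\le2^{n/10}$ for large $B$. We view the flows of Theorem \ref{thm:univ} in $\R^d$ by adding $d-D$ coordinates of velocity zero.

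For $z=(x,t)$ let $s(z)\in\{\pm1\}^n$ list the signs of $x_i-\frac12$ for $i\le n$. Under $\mu$ it is uniformly distributed. For $F:\{\pm1\}^n\to[-1,1]$ put $V_F(z)=F(s(z))$ and
\[
h_F(x',t)=V_F(z)\cdot\min\Big\{1,\ qt,\ q\min_{i\le n}|x_i-\tfrac12|\Big\}.
\]
This function is admissible and linear in $F$. It equals $V_F$ outside a set of measure at most $(2n+1)/q$. So the corresponding flow $u^F$ satisfies
\begin{equation}\label{eq:uF}
\|\Theta^{-1}u^F-V_Fe_D\|\le\frac1q+\sqrt{\frac{2n+1}q}\le0.01 .
\end{equation}
In particular $u^F\in\U(d,B)$ whenever $\|V_F\|\ge0.99$. If $F$ is $\pm1$-valued and $v$ approximates $u^F$, then
\begin{equation}\label{eq:close}
\|\Theta^{-1}v_D-V_F\|\le0.505+0.01=0.515 .
\end{equation}

\noindent\textbf{Part (a).}
For each $\pm1$-valued $F$ choose $v^F\in\mathcal H$ approximating $u^F$. Let $g_F$ be $v_D^F/\Theta$ clipped to $[-1,1]$. By \eqref{eq:close}, $\int g_FV_F\,d\mu\ge0.485$. Define
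\[
\Phi(z,\epsilon)=\max_F\frac1N\sum_{i=1}^N\epsilon_ig_F(z_i)\in[-1,1].
\]
Draw $F$ uniformly and independently of the sample. With the labels $\epsilon_i=V_F(z_i)$, the mean of $\Phi$ is at least $0.485$. Given a sample for which the $s(z_i)$ are distinct, these labels are independent uniform signs. Distinctness fails with probability at most $N^22^{-n}$. So with independent uniform signs, $\E\Phi\ge0.485-2N^22^{-n}\ge1/3$. Clipping is $1$-Lipschitz, and the contraction principle gives $\mathcal R_N(\mathcal H)\ge\Theta\,\E\Phi\ge1/3$.

\medskip\noindent\textbf{Part (b).}
Suppose that for every $\pm1$-valued $F$ some network $v$ of size at most $L$ approximates $u^F$. By \eqref{eq:close}, the sign of $v_D$ differs from $V_F$ on a set of measure at most $0.515^2<0.27$. For $i\le n$ write $x_i=y_i+(1+s_i)/4$, where $y_i\in[0,\frac12]$ is independent of $s$. By averaging, we can fix $y$ and all the remaining variables so that the error rate over $s$ is at most $0.27$. This gives a program in $s\in\{\pm1\}^n$ with at most $L'=L+2n+1$ operations, whose sign agrees with $F$ on a fraction at least $0.73$ of the inputs.

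We count these programs. Apart from the values of their at most $2L'$ constants, there are $2^{O(L'\log L')}$ of them. We use the following bound of Karpinski and Macintyre \cite{KM}, in the form of \cite[Theorem 8.14]{AB}. A class of Boolean-valued functions with $k$ real parameters, computed by an algorithm in $m$ arithmetic operations, comparisons and exponentials, has VC dimension $O(m^2k^2)$. By Sauer's lemma, our programs therefore produce at most $2^{O(nL'^4)}$ sign functions on $\{\pm1\}^n$.

By Hoeffding's inequality, a fixed sign function has agreement at least $0.73$ with at most a fraction $\exp(-2^n/10)$ of all $F$. Hence $nL'^4=\Omega(2^n)$, and $L>2^{n/10}$ for large $n$.

\medskip\noindent\textbf{Part (c).}
Answer the queries of the procedure according to $f_0$. Let $\lambda_1,\dots,\lambda_N$, with $N\le2^{n/10}$, be the measurements it makes. The set
\[
\big\{F\in[-1,1]^{2^n}:\ \lambda_j(f_{h_F}-f_0)=0\text{ for all }j\big\}
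\]
is a section of a cube by a linear subspace of codimension at most $N$. Any vertex $F$ of it has at least $2^n-N$ entries equal to $\pm1$, so $\|V_F\|\ge0.99$. Then $u^F$ and $u^{-F}$ lie in $\U(d,B)$. Their data give the same answers as $f_0$, and hence lead to the same output. If that output approximated both flows, we would have $\|u^F-u^{-F}\|\le1.01\Theta$. But \eqref{eq:uF} gives $\|u^F-u^{-F}\|\ge1.96\Theta$.
\end{proof}

\section{Lemmas Towards the Universality Theorem}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:flow}}

\begin{proof}
For $k=1,\dots,D$ in turn, solve the linear equation
\[
\partial_tu_k+\sum_{j<k}u_j\partial_ju_k=\nu\Delta u_k,\qquad u_k(\cdot,0)=f_k,
\]
in the variables $x_1,\dots,x_{k-1}$. By induction, its coefficients and its solution are smooth, with all derivatives bounded on finite time intervals. The maximum principle gives $|u_k|\le\sup|f_k|$. Since $\partial_ju_k=0$ for $j\ge k$, the field $u$ solves \eqref{eq:NS} with $p=0$.

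Let $dY_s=-u(Y_s,t-s)\,ds+\sqrt{2\nu}\,dW_s$ with $Y_0=x$. By It\^o's formula, $u(Y_s,t-s)$ is a bounded martingale on $[0,t]$, so it equals $\E[f(Y_t)\mid\mathcal F_s]$. Integrating the equation for $Y$ shows that $Y_t$ satisfies \eqref{eq:char}, so $Y_t=X$. Taking $s=0$ gives $u(x,t)=\E f(X)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:calc}}

\begin{proof}
For $m\ge1$,
\[
\T^m=\int_{[0,t]^m}\E^{\max_i\tau_i}\,d\tau_1\cdots d\tau_m=\int_0^tm\tau^{m-1}\E^\tau\,d\tau .
\]
This proves \eqref{eq:calc}. Equation \eqref{eq:gauss} follows from $\E^\tau W_t=W_{t-\tau}$ and integration by parts.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filter}}

\begin{proof}
Let $T_i$ and $U_i$ be the Chebyshev polynomials of the first and second kind, and put $\Pi_i(\tau)=\frac12(1-T_i(1-2\tau))$. Then
\[
\Pi_0=0,\qquad\Pi_1=\tau,\qquad\Pi_{i+1}-2\Pi_i+\Pi_{i-1}=2\tau-4\tau\Pi_i .
\]
Also $\Pi_i(0)=0$, and $\Pi_i$ has total variation $i$ on $[0,1]$. The coefficients of $P$ in the basis $T_i(1-2\tau)$ are at most $2$ in absolute value, and they sum to $P(0)=0$. Hence $P=\sum_{i=1}^M\beta_i\Pi_i$ with $|\beta_i|\le4$.

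In this proof, index the new coordinates by $0,\dots,M-1$. Define the linear forms
\[
r_j=-M^{-6}x_j,\qquad y_i=i^2r_0-4\sum_{j=1}^{i-1}(i-j)r_j\quad(0\le i\le M),\qquad y=\sum_{i=1}^M\beta_iy_i .
\]
Give coordinate $0$ the velocity $M^6g$, and give coordinate $j\ge1$ the velocity $M^6y_j$. The field remains triangular, and the coefficients are bounded by $4M^2$.

Write $G=g(X)$ and $\zeta_j=-M^{-6}(x_j+\sqrt{2\nu}W_t^j)$. By \eqref{eq:char},
\[
r_0(X)=\T G+\zeta_0,\qquad r_j(X)=\T y_j(X)+\zeta_j\quad(j\ge1).
\]
We have $y_{i+1}-2y_i+y_{i-1}=2r_0-4r_i$. So the differences $E_i=y_i(X)-\Pi_i(\T)G$ satisfy
\[
E_0=0,\qquad E_1=\zeta_0,\qquad E_{i+1}=2(1-2\T)E_i-E_{i-1}+2\zeta_0-4\zeta_i .
\]
The solution of this recursion is
\[
E_i=U_{i-1}(1-2\T)\zeta_0+\sum_{j=1}^{i-1}U_{i-1-j}(1-2\T)(2\zeta_0-4\zeta_j).
\]
Since $|U_m|\le m+1$ on $[-1,1]$, each $\zeta_k$ enters $E_i$ through a polynomial bounded by $4M^2$ on $[0,1]$. Therefore $\xi=\sum_i\beta_iE_i$ has the stated form, with $|p_k|\le16M^{-3}\le M^{-2}$. By \eqref{eq:gauss} it is Gaussian, with $|\E\xi|\le1/M$ and variance at most $2\nu M^{-3}\le M^{-2}$.

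In the same way $\|E_i\|_*\le1$. Finally \eqref{eq:calc} gives $\|\Pi_i(\T)G\|_*\le M\|G\|_*$, which proves the bound on the velocities.
\end{proof}

\subsection{Proof of Lemma \ref{lem:replace}}

\begin{proof}
\textbf{Constructing $\mathcal N$.}
Let $R=A^3$ and $m=8R$. Polynomials $P$ of degree at most $m$ satisfy Bernstein's inequality $|P'(0)|\le m\max_{[-1,1]}|P|$. By finite-dimensional duality there are finitely many nodes $\omega_l\in[-1,1]$ and weights $\eta_l$, with $\sum_l|\eta_l|\le m$, such that $P'(0)=\sum_l\eta_lP(\omega_l)$ for all such $P$.

Let $|y_1|,|y_2|\le R$. Apply this formula to the degree-$m$ Taylor polynomial of $\omega\mapsto\sin(\omega y_1+y_2)$. The Taylor remainder on $[-1,1]$ is at most $R^{m+1}/(m+1)!\le e^{-8R}$. Hence
\begin{equation}\label{eq:diff}
\Big|y_1\cos y_2-\sum_l\eta_l\sin(\omega_ly_1+y_2)\Big|\le8Re^{-8R}.
\end{equation}

Next, $\int_\R\cos b\ \mathrm{sech}^2(s-b)\,db=\kappa_0\cos s$, where $\kappa_0=\pi/\sinh(\pi/2)>1$. Integrating in $s$ gives
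\[
\kappa_0\sin s=\int_\R\cos b\,\big(\tanh(s-b)+\tanh b\big)\,db .
\]
For $|s|\le2R$, the range $|b|>4R$ contributes at most $2e^{-4R}$. On $|b|\le4R$ the odd function $\cos b\tanh b$ integrates to zero. A fine Riemann sum of what remains is a net that approximates $\sin s$ on $[-2R,2R]$ to within $3e^{-4R}$, with total outer weight at most $8R$. Substituting it into \eqref{eq:diff} gives
\[
\mathcal N(y_1,y_2)=\sum_ra_r\tanh(\omega_ry_1+y_2-b_r),\qquad\sum_r|a_r|\le64R^2,\quad|\omega_r|\le1,\quad|b_r|\le4R,
\]
with $|\mathcal N(y_1,y_2)-y_1\cos y_2|\le e^{-R}$ on $[-R,R]^2$.

The net $f$ is triangular. Its total outer weight, summed over all components, is at most $64A^7$. Its inner weights are at most $2A$ and its biases at most $2A+4A^3$. This gives the stated bounds, and also $|\partial_jf_k|\le A^9$.

\medskip\noindent\textbf{Comparing the characteristics.}
By Markov's inequality with exponent $A^3$, each form exceeds $R$ in absolute value at $X^*$ with probability at most $A^{-A^3/2}$. By Cauchy-Schwarz, every term evaluated at $X^*$ satisfies
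\[
\E|\mathcal N(\ell,\ell')-\ell\cos\ell'|\le e^{-R}+(64R^2+2A)\big(2A^{-A^3/2}\big)^{1/2}\le e^{-A^2}.
\]
Let $X$ be the characteristic of $f$, driven by the same $W$, and put $\delta_k=\E|f_k(X)-f_k^*(X^*)|$. Since $\T$ is a contraction on $L^1$, we have $\E|X_j-X_j^*|\le\delta_j$. Therefore
\[
\delta_k\le Ae^{-A^2}+A^9\sum_{j<k}\delta_j .
\]
Since $D\le A$, this gives $\delta_D\le(1+A^9)^AAe^{-A^2}\le e^{-A}$. Lemma \ref{lem:flow} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:amp}}

\begin{proof}
Write $X$ for $X^*$, and put $\varepsilon=e^{-J^2}$ and $\Omega=\gamma^{-2}$. We use one fact about independence. If $G$ and $G'$ are integrable functions of disjoint groups of components of $W$, then $\E^\tau G$ depends only on the first group, and
\begin{equation}\label{eq:prod}
\E^\tau(GG')=\E^\tau G\cdot\E^\tau G'.
\end{equation}
In particular, $X_k$ depends only on $W^1,\dots,W^k$.

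\medskip\noindent\textbf{Time windows.}
For an interval $I\subset[0,1]$ of length $\gamma$ and midpoint $\tau_I$, let $\kappa_I$ be the probability density on $[0,1]$ proportional to $(1-(\tau-\tau_I)^2)^{\gamma^{-5}}$. Its mass outside $I$ is at most
\[
\frac2\gamma\Big(\frac{1-\gamma^2/4}{1-\gamma^2/16}\Big)^{\gamma^{-5}}\le\frac2\gamma\exp\Big(-\frac3{16}\gamma^{-3}\Big)\le\varepsilon .
\]
The polynomial $P_I(\tau)=\int_0^\tau\kappa_I$ has degree $M$ and meets the conditions of Lemma \ref{lem:filter}. It is at most $\varepsilon$ to the left of $I$ and at least $1-\varepsilon$ to the right of $I$.

Let $\sigma_j=t_*-1/Q+3j\gamma$, so that $\sigma_J=t_*$. Stage $j$ uses the two windows
\[
I_j=[\sigma_{j-1},\,\sigma_{j-1}+\gamma],\qquad I_j'=[\sigma_{j-1}+\gamma,\,\sigma_{j-1}+2\gamma].
\]

\noindent\textbf{The seed.}
Let $s_0=2^{-J}e^{-\nu t_*\Delta}\psi\in\mathcal P$. The absolute sum of its Fourier coefficients is at most
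\begin{equation}\label{eq:seed}
2^{-J}\cdot2\,(2q^5+1)^q\,e^{q^{12}}\le2^{-J/2}.
\end{equation}
Since $x'$ has velocity zero, $Z=s_0(X')$ equals $s_0(x'+\sqrt{2\nu}W_t')$. Thus
\begin{equation}\label{eq:Z}
2^J\E^\tau Z=\big(e^{\nu(\tau-t_*)\Delta}\psi\big)\big(x'+\sqrt{2\nu}W'_{t-\tau}\big).
\end{equation}
By \eqref{eq:bern}, this has modulus at most $3$ when $\tau\in[\sigma_0,\sigma_J]\cap[0,t]$.

\medskip\noindent\textbf{The carrier of stage $j$.}
We construct the stages $j=1,\dots,J$ in order. Append a coordinate $x_a$ of velocity zero. Then append a filter with input $\Omega x_a$ and polynomial $P_{I_j'}$. Call its output form $\theta_j$, and put $c_j=e^{\ii\theta_j(X)}$. This variable depends only on the components of $W$ that belong to these $M+1$ coordinates.

By \eqref{eq:gauss}, $\theta_j(X)$ is the sum of an $\mathcal F_{t-\tau}$-measurable variable and a centred Gaussian independent of $\mathcal F_{t-\tau}$, whose variance is
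\[
v_j(\tau)=2\nu\int_0^\tau\Big(\Omega^2P_{I_j'}(s)^2+\sum_kp_k(s)^2\Big)ds .
\]
The function $v_j$ is defined on $[0,1]$ and does not depend on $(x,t)$. We obtain the deterministic identity
\begin{equation}\label{eq:mod}
|\E^\tau c_j|^2=e^{-v_j(\tau)} .
\end{equation}
On $I_j$ we have $v_j\le2\nu(\Omega^2\varepsilon^2+M^{-3})\le\frac12$. For $\tau\ge\sigma_j$ we have $v_j(\tau)\ge\nu\Omega^2\gamma\ge2J^2$. Consequently
\begin{equation}\label{eq:gain}
\Lambda_j:=2\Big(\int_{I_j}\kappa_{I_j}e^{-v_j}\Big)^{-1}\in[2,4],\qquad\text{and}\qquad|\E^\tau c_j|\le\varepsilon\ \text{ for }\tau\in[\sigma_j,t].
\end{equation}

\noindent\textbf{The signal of stage $j$.}
Append two filters with polynomial $P_{I_j}$, whose inputs are the real and imaginary parts of $e^{\ii\theta_j}s_{j-1}$. Combine their outputs into one complex linear form $y_j$, and define
\[
s_j=\Lambda_je^{-\ii\theta_j}y_j .
\]
With $S_j=s_j(X)$ and $Y_j=y_j(X)$, Lemma \ref{lem:filter} gives
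\begin{equation}\label{eq:stage}
S_0=Z,\qquad Y_j=P_{I_j}(\T)(c_jS_{j-1})+\xi_j,\qquad S_j=\Lambda_j\bar c_jY_j .
\end{equation}
Here $\|\xi_j\|_*\le1$ and $|\E\xi_j|\le2/M$. The three variables $S_{j-1}$, $c_j$ and $\xi_j$ depend on disjoint groups of components of $W$. We set $g_{\rm out}=\mathrm{Re}\,s_J$.

\medskip\noindent\textbf{Each stage doubles the signal.}
Let $\delta_0=0$ and $\delta_j=4\delta_{j-1}+84\varepsilon$. Then $\delta_J\le28\cdot4^J\varepsilon\le1/M$. We prove by induction that
\begin{equation}\label{eq:ind}
\|S_j\|_*\le20,\qquad\text{and}\qquad\|\E^\tau S_j-2^j\E^\tau Z\|_*\le\delta_j\ \text{ for all }\tau\in[\sigma_j,t].
\end{equation}
The second assertion is empty if $t<\sigma_j$. For $j=0$ both are clear.

Assume \eqref{eq:ind} for $j-1$. Expand $Y_j$ in \eqref{eq:stage} using \eqref{eq:calc} and \eqref{eq:prod}. On $I_j$ use the second assertion of \eqref{eq:ind}, and outside $I_j$ use the first. This yields
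\begin{equation}\label{eq:Y}
Y_j=2^{j-1}\int_{I_j\cap[0,t]}\kappa_{I_j}(\rho)\,\E^\rho c_j\,\E^\rho Z\,d\rho+\xi_j+H_j,\qquad\|H_j\|_*\le\delta_{j-1}+20\varepsilon .
\end{equation}
By \eqref{eq:Z} the first term has modulus at most $3$. Hence $\|Y_j\|_*\le5$ and $\|S_j\|_*\le20$.

For $\rho\le\tau\le t$ we have $\E^\tau=\E^\tau\E^\rho$. So \eqref{eq:mod} gives
\[
\E^\tau\big[\bar c_j\,\E^\rho c_j\,\E^\rho Z\big]=\E^\tau\big[|\E^\rho c_j|^2\,\E^\rho Z\big]=e^{-v_j(\rho)}\,\E^\tau Z .
\]
Now let $\tau\in[\sigma_j,t]$ or $\tau=t$. In either case every $\rho$ in \eqref{eq:Y} is at most $\tau$. Multiplying \eqref{eq:Y} by $\Lambda_j\bar c_j$ and applying $\E^\tau$, we get
\begin{equation}\label{eq:key}
\E^\tau S_j=2^j\chi_j(t)\,\E^\tau Z+\Lambda_j\,\E^\tau\bar c_j\,\E^\tau\xi_j+\Lambda_j\E^\tau(\bar c_jH_j),
\end{equation}
where
\[
\chi_j(t)=\frac{\Lambda_j}2\int_{I_j\cap[0,t]}\kappa_{I_j}e^{-v_j}\in[0,1].
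\]
If $\tau\in[\sigma_j,t]$, then $\chi_j(t)=1$. By \eqref{eq:gain}, the last two terms of \eqref{eq:key} then have total norm at most $4\varepsilon+4(\delta_{j-1}+20\varepsilon)=\delta_j$. This closes the induction.

\medskip\noindent\textbf{The output.}
For any $t\in[0,1]$, take $j=J$ and $\tau=t$ in \eqref{eq:key}. The last two terms have total modulus at most $8/M+\delta_J\le9/M$. By \eqref{eq:Z}, the first term is $\chi_J(t)(e^{\nu(t-t_*)\Delta}\psi)(x')$. Since $I_J\subset[t_*-1/Q,t_*]$, taking real parts proves the estimate with $\chi=\chi_J$.

\medskip\noindent\textbf{Tameness and dependence on $\psi$.}
Every new velocity is zero, a linear form, or $M^6$ times the real or imaginary part of $e^{\ii\theta_j}s_{j-1}$. A linear form is a term with $\ell'=0$. For $j\ge2$,
\[
e^{\ii\theta_j}s_{j-1}=\Lambda_{j-1}e^{\ii(\theta_j-\theta_{j-1})}y_{j-1},
\]
and the real and imaginary parts of this are each a sum of two terms. The same is true of $g_{\rm out}$. None of these depends on $\psi$.

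For $j=1$, expand $s_0$ in sines and cosines and use the product formulas. This gives terms with $\ell=1$ and $\ell'=\theta_1\pm\pi k\cdot x'+\varphi$, where $\varphi\in\{0,\pi/2\}$. Their coefficients are linear in $\psi$. By \eqref{eq:seed}, their absolute sum over both velocities is at most $4M^62^{-J/2}$.

Finally, we have shown that $\|S_j\|_*\le20$ and $\|Y_j\|_*\le5$. The variables $\Omega X_a$, $\theta_j(X)$ and $\pi k\cdot X'$ are Gaussian, with means and variances bounded by $q^{O(1)}$. Lemma \ref{lem:filter} bounds the remaining forms and the coefficient vectors. So the whole collection is $q^{O(1)}$-tame.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Navier-Stokes flow maps weight-bounded depth-2 nets onto a class that is as hard to learn as the Lipschitz functions of $d^{\Omega(1)}$ variables. A generalization bound for the PINN risk can therefore be polynomial in the dimension and the weight bounds, while every guarantee for the solution error must be superpolynomial. Adding depth, adding attention or switching among the usual activations does not change this.

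The result has limits. It concerns growing dimension and gives no lower bound for $d=2$ or $d=3$. The norm $B$ must grow with $d$, if only polylogarithmically, so estimates of the form $\exp(B^{O(1)})\,\mathrm{poly}(d)$ are not excluded. The exponent $c$ is small and we have not optimized it. The hard data have small norm but large width, which is exactly the freedom that width-independent bounds allow.

Our proof also uses that the unit cube is a small part of the region occupied by the flow. It remains open whether the same lower bounds hold on the torus when the error is averaged over a whole period.

\end{document}
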